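# Three Transformer Layers Are Necessary and Sufficient for Continuous Matrix Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can carry out basic operations of numerical linear algebra on matrices stored in their input. Ma, Gao and Ng showed that ten such operations can be approximated uniformly with at most two layers, two heads and an input of size $O(n^2)$. We determine the depth needed to obtain all continuous operations at this input size. Three layers with one head approximate every continuous function of an $n\times n$ matrix, uniformly on compact sets, on an input of size $(10n+1)\times(3n+1)$. Two layers do not suffice with any fixed number of heads, even with feedforward networks of unlimited size and exact real arithmetic. We also show that each of the ten basic operations needs only one layer, and we find the least number of heads for each. As an application, three layers produce all iterates of the conjugate gradient method without looping.

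**Key words.** Transformers, numerical linear algebra, universal approximation, depth lower bounds

**MSC codes.** 65F10, 68T07, 41A63

## 1. Introduction

The transformer of Vaswani et al. [20] acts on a matrix $\mathbf P$, called the prompt, whose columns are tokens. Attention moves information between columns, and a feedforward network (FFN) then processes each column separately. We use the model of [12], in which a layer with $h$ heads is

$$
\begin{aligned}
\mathrm{Attn}(\mathbf P)&=\mathbf P+\sum_{i=1}^h \mathbf W_V^{(i)}\mathbf P\,\mathrm{softmax}\big(\mathbf P^\top\mathbf M_i\mathbf P\big),\qquad \mathbf M_i=\mathbf W_K^{(i)\top}\mathbf W_Q^{(i)},\\
\mathrm{FFN}(\mathbf P)&=\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf P+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top,\\
\mathrm{TF}(\mathbf P)&=\mathrm{Attn}(\mathbf P)+\mathrm{FFN}(\mathrm{Attn}(\mathbf P)).
\end{aligned}\tag{1.1}
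$$

The softmax normalizes each column. As in [12], the weights are real and the hidden width of the FFN may depend on the accuracy. The resources counted are layers, heads and the size of $\mathbf P$.

If $\mathbf p_j$ denotes column $j$ of $\mathbf P$, then column $k$ of $\mathrm{TF}(\mathbf P)$ is determined by $\mathbf p_k$ and the sums

$$
\sum_j \exp(\mathbf p_j^\top\mathbf M_i\mathbf p_k)\begin{bmatrix}\mathbf p_j\\1\end{bmatrix},\qquad i=1,\dots,h.\tag{1.2}
$$

### 1.1. Numerical Linear Algebra Operations

Giannou et al. [6] implemented matrix operations by programming a looped transformer, and Gao et al. [5] added pre- and post-processing blocks to the loop. Ma, Gao and Ng [12, Theorem 2.1] gave direct constructions, called NLAFormer, for ten operations, including transposition and matrix multiplication. These use at most two layers, two heads and an input of size $O(n^2)$. Harder tasks are handled by iteration, such as the conjugate gradient method in [12] and the Richardson method in Yan et al. [22]. The depth then grows with $n$ or with the accuracy.

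General universality theorems cover all continuous operations, but in a weaker norm or at a higher cost. Yun et al. [23] and Kajitsuka and Sato [8] work in $L^p$ with $p<\infty$, which allows large errors on some inputs. For uniform approximation on $n\times n$ inputs, the construction of Jiao et al. [7] uses $3^{n^2}$ heads and $2n^2+2$ layers. Alberti et al. [1] use one attention layer, which encodes the whole input in a single token. In recent work, de Feo [4] uses either a depth that grows with the accuracy, or more than $n^2$ rows and hence an input of size at least $n^3$.

Known lower bounds typically restrict the precision [3, 18], the size of the FFN [10], or the model to a single attention layer [16]. They do not decide whether two layers of the form (1.1) can express every operation.

### 1.2. Our Contributions

We show that, with input size $O(n^2)$ and a bounded number of heads, the least depth at which transformers express all continuous matrix operations is exactly three. The construction has one head per layer, and its attention weights do not depend on the operation or the accuracy. It covers, for example, inversion, determinants, matrix exponentials and Cholesky factorization on compact subsets of their domains. The lower bound holds for an explicit polynomial operation and places no restriction on the weights. We also reduce all ten operations of [12] to one layer, with the optimal number of heads.

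Several ingredients are classical. Shifted grids come from the superposition theorems of Kolmogorov [9] and Ostrand [14], and redundancy by polynomial evaluation comes from Reed and Solomon [17]. The lower bound adapts the addressing argument for simultaneous messages [2, 15], with the Borsuk–Ulam theorem in place of counting. Wagstaff et al. [21] used that theorem to bound the latent dimension of networks on sets.

Section 2 states and proves the results on matrix operations. Section 3 treats the conjugate gradient method, and Section 4 gives concluding remarks.

### 1.3. Notations

Matrices and vectors are bold, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, $\mathbf I$ for an identity matrix and $\mathbf e_j$ for a unit coordinate vector. Prompt columns are numbered $0,\dots,m$, where $m\ge n$. For a matrix $\mathbf X$ with $n$ columns, $\widehat{\mathbf X}$ has $\mathbf X$ in columns $1,\dots,n$ and zeros in the other prompt columns. Finally,

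$$\boldsymbol\gamma(\tau)=(1,\tau,\dots,\tau^{n-1})^\top .$$

## 2. Expressing Numerical Linear Algebra Operations

Stack the operands in a matrix $\mathbf X$ that ranges over a compact set $\mathcal K\subseteq\mathbb R^{d\times n}$. An *operation* is a continuous map $F:\mathcal K\to\mathbb R^{n\times n}$; smaller results are padded with zeros. Following the layout of [12], the prompt and the target are

$$
\mathbf P(\mathbf X)=\begin{bmatrix}\widehat{\mathbf X}\\ \mathbf 0\\ \mathbf 0\\ \mathbf I_{m+1}\end{bmatrix}
\quad\text{and}\quad
\mathbf T(\mathbf X)=\begin{bmatrix}\widehat{\mathbf X}\\ \widehat{F(\mathbf X)}\\ \mathbf 0\\ \mathbf I_{m+1}\end{bmatrix}.\tag{2.1}
$$

An architecture *executes* $F$ if, for every $\varepsilon>0$, some choice of weights and FFN widths brings the output within $\varepsilon$ of the target, in every entry and for every $\mathbf X\in\mathcal K$. Table 1 compares the requirements. All inputs have size $O(n^2)$.

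| Operation | (Layers, heads) in [12] | (Layers, heads) here |
|---|---|---|
| Column shift, vector transpose, $\mathbf a\mathbf b^\top$, $\mathbf A^\top$, $\mathbf A^\top\mathbf B$ | (1, 2) | (1, 1), heads optimal |
| $\mathbf a^\top\mathbf b$ | (1, 2) | (1, 2), heads optimal |
| $\mathbf A\mathbf B$, $\mathbf A\mathbf b$ | (2, 2) | (1, 2), heads optimal |
| $n$ conjugate gradient steps | ($n+1$, at most 4) | (3, 1) |
| Every continuous operation | not covered | (3, 1), layers optimal |

*Table 1. Requirements of the constructions. Pointwise operations and the row shift need one layer and no attention.*

**Theorem 2.1.**

**(i)** *Let $d,n,h\ge1$ and $m\ge n$. Suppose that*

$$
h(m-2s)\ge n,\qquad\text{where}\quad r=\Big\lfloor\frac{hm-n}{2}\Big\rfloor,\quad s=\Big\lfloor\frac{dn}{r+1}\Big\rfloor .\tag{2.2}
$$

*Then a three-layer, $h$-head transformer executes every operation on the prompt (2.1) with $d+hm+h\max(d,m)+m+1$ rows. The attention weights depend only on $d,n,m,h$. In particular, for $d=n$ it suffices to use one head and a $(10n+1)\times(3n+1)$ prompt, or six heads and a $(14n+1)\times(n+1)$ prompt.*

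**(ii)** *Fix integers $h,C\ge1$ and put $c=1/(128h^2C^2)$. Consider the polynomial operation that writes*

$$f(\mathbf A)=\mathbf A\,\boldsymbol\gamma(\|\mathbf A\|^2),\qquad \mathbf A\in\mathbb R^{n\times n},\quad\|\mathbf A\|\le2,$$

*in column $n$. For all sufficiently large $n$ there is $\varepsilon_n>0$ with the following property. Every two-layer, $h$-head transformer on a prompt with at most $Cn$ columns and at most $n^{1+c}$ rows has error at least $\varepsilon_n$ for some $\mathbf A$. This remains true if the prompt entries outside the block $\mathbf A$ are arbitrary constants.*

A prompt of size $O(n^2)$ that contains an $n\times n$ block has $O(n)$ rows and $O(n)$ columns. Part (ii) therefore shows that the depth in (i) cannot be reduced.

Condition (2.2) holds in the following cases.

- If $h=1$, $m=3n$ and $d\le n+2$, then $r=n$ and $s\le n$.
- If $h=6$ and $m=d=n$, then $s<2n/5$, so $h(m-2s)>6n/5$.
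- If $h=1$, $m=(2q+1)n$ and $d\le q^2n$ for an integer $q\ge 1$, then $s<qn$. This covers any fixed number of matrix operands at input size $O(n^2)$.

For the ten basic operations we keep the prompts of [12]. Apart from the pointwise operations and the row shift, these consist of the operands, a zero block for the result and $\mathbf I_{n+1}$, so that $m=n$. Scalar and column-vector results go in column $n$. The column shift has two data columns, which it exchanges. For this shift and the two transposes, the result replaces the operand and the zero block is restored.

**Theorem 2.2.** *Each of the ten operations of [12, Theorem 2.1] is executed by one layer, with*

1. *no head for the pointwise operations and the row shift;*
2. *one head for the column shift, the vector transpose, $\mathbf a\mathbf b^\top$, $\mathbf A^\top$ and $\mathbf A^\top\mathbf B$;*
3. *two heads for $\mathbf a^\top\mathbf b$, $\mathbf A\mathbf B$ and $\mathbf A\mathbf b$.*

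*In cases 2 and 3 the FFN has $O(n)$ hidden units at every accuracy. If $n\ge3$ and the operand entries range over $[-2,2]$, no one-layer transformer with fewer heads executes the operation.*

We use two standard results besides the Tietze extension theorem. First, every continuous map between Euclidean spaces is a limit, uniformly on compact sets, of ReLU networks with one hidden layer [11]. Second, by the Borsuk–Ulam theorem [13], a continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^{D'}$ with $D'<D$ takes equal values at some pair of antipodal points.

### 2.1. Three Layers Suffice

A column with $O(n)$ entries cannot hold a continuous encoding of all $n\times n$ matrices to high accuracy. One real number can name a cell of a fine grid, but by continuity this name must be unreliable near the cell walls. We arrange that only a limited number of messages are unreliable at any one input. Most columns can then recover $\mathbf X$ approximately, although which columns succeed depends on $\mathbf X$. The last layer corrects the errors of the others.

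Let $\Lambda=[m]\times[h]$. Split the zero rows of (2.1) into a *send block* with $hm$ rows, indexed by $\Lambda$, followed by $h$ *receive blocks* with $\max(d,m)$ rows each. We call the entry in row $(l,i)$ and column $k$ of the send block the *message from $k$ to $l$ through head $i$*. Because the prompt contains $\mathbf I_{m+1}$, every constant matrix with $m+1$ columns has the form $\mathbf W\mathbf P$.

**Lemma 2.3.** *There is a fixed $h$-head attention module with the following property. Suppose that the position block is $\mathbf I_{m+1}$, the receive blocks are zero, and column $0$ of the send block is zero. Then, for each $l\in[m]$, the $hm$ messages addressed to $l$ are a continuous function of output column $l$.*

*Proof.* For head $i$, let $\mathbf W_K^{(i)}$ select the rows $(1,i),\dots,(m,i)$ of the send block, and let $\mathbf W_Q^{(i)}\mathbf P=[\mathbf 0\ \ \mathbf I_m]$. Let $\mathbf W_V^{(i)}\mathbf P$ equal $[\mathbf 0\ \ \mathbf I_m]$ in the first $m$ rows of receive block $i$, and zero elsewhere.

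For query $l$, key $0$ has score $0$, and key $k\ge1$ has as its score the message $z_k$ from $k$ to $l$. Column $l$ therefore receives

$$\pi_k=\frac{e^{z_k}}{1+\sum_{j=1}^m e^{z_j}},\qquad k\in[m].$$

The messages are recovered by $z_k=\log\big(\pi_k/(1-\sum_{j}\pi_j)\big)$. ∎

**Lemma 2.4.** *Let $\mathcal K\subseteq\mathbb R^{d\times n}$ be compact, let $\delta>0$, and let $(\mathbf v_\omega)_{\omega\in\Omega}$ be a finite family in $\mathbb Z^n$, with repetitions allowed. There are closed sets $\mathcal C_\omega\subseteq\mathbb R^d$ and continuous functions $\psi_\omega:\mathbb R^d\to\mathbb R$ such that:*

*(a) if $\mathbf u,\mathbf u'\in\mathcal C_\omega$ and $\psi_\omega(\mathbf u)=\psi_\omega(\mathbf u')$, then $|\mathbf u-\mathbf u'|_\infty<\delta$;*

*(b) for every $\mathbf X\in\mathcal K$, at most $dn$ indices $\omega$ satisfy $\mathbf X\mathbf v_\omega\notin\mathcal C_\omega$.*

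*Proof.* Choose reals $\theta_\omega$ that, together with $1$, are linearly independent over $\mathbb Q$. Let $\mathcal H_\omega$ be the set of points of $\mathbb R^d$ with some coordinate in $\delta(\theta_\omega+\mathbb Z)$.

Suppose that $\mathbf X\mathbf v_\omega\in\mathcal H_\omega$ for $dn+1$ distinct indices. Each gives an equation $\ell_\omega(\mathbf X)=\delta(\theta_\omega+k_\omega)$, where $k_\omega\in\mathbb Z$ and $\ell_\omega$ is a linear form in $dn$ variables with integer coefficients. These forms satisfy a nontrivial rational relation $\sum c_\omega\ell_\omega=0$. Hence $\sum c_\omega\theta_\omega\in\mathbb Q$, a contradiction.

Thus, for each set of $dn+1$ indices, the maximum of $\operatorname{dist}(\mathbf X\mathbf v_\omega,\mathcal H_\omega)$ over that set is a positive continuous function on $\mathcal K$. Let $\rho>0$ be a common lower bound for these finitely many functions. Then $\mathcal C_\omega=\{\mathbf u:\operatorname{dist}(\mathbf u,\mathcal H_\omega)\ge\rho\}$ satisfies (b).

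The complement of $\mathcal H_\omega$ is a locally finite union of open cubes of side $\delta$. Label them by distinct integers. On the cube with label $k$, put

$$\psi_\omega(\mathbf u)=k\min\{1,\operatorname{dist}(\mathbf u,\mathcal H_\omega)/\rho\},$$

and put $\psi_\omega=0$ on $\mathcal H_\omega$. This function is continuous and equals the label on $\mathcal C_\omega$, which gives (a). ∎

**Lemma 2.5.** *Let $V$ and $\Phi$ be continuous maps from a compact set $\mathcal E$ to Euclidean spaces. Suppose that $V(x)=V(x')$ implies $|\Phi(x)-\Phi(x')|_\infty<\eta$. Then there is a continuous map $g$, defined on the whole target space of $V$, with $|g(V(x))-\Phi(x)|_\infty<\eta$ for all $x\in\mathcal E$.*

*Proof.* The pairs with $|\Phi(x)-\Phi(x')|_\infty\ge\eta$ form a compact set on which $V(x)\ne V(x')$. So there is $\rho>0$ such that $|V(x)-V(x')|_\infty<\rho$ implies $|\Phi(x)-\Phi(x')|_\infty<\eta$.

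Cover $V(\mathcal E)$ by finitely many open $\rho$-balls with centres $V(x_b)$. On $V(\mathcal E)$ define

$$g(\mathbf v)=\frac{\sum_b w_b(\mathbf v)\Phi(x_b)}{\sum_b w_b(\mathbf v)},\qquad w_b(\mathbf v)=\max\{0,\rho-|\mathbf v-V(x_b)|_\infty\}.$$

Then $g(V(x))$ is a convex combination of points at distance less than $\eta$ from $\Phi(x)$. Extend $g$ by Tietze's theorem. ∎

*Proof of Theorem 2.1(i).* We first replace each residual FFN by an arbitrary continuous map applied to every column. Columns with different indices range over disjoint compact sets, because of the position block. By Tietze's theorem, we may therefore prescribe a separate continuous map for each column. Each of our maps keeps the operand and position blocks, and sets to zero every other entry not specified below.

Choose distinct positive integers $t_\lambda$ for $\lambda\in\Lambda$, and put $\boldsymbol\gamma_\lambda=\boldsymbol\gamma(t_\lambda)$. Any $n$ of these vectors form an invertible Vandermonde matrix. Hence there is $\kappa>0$ such that

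$$
|\mathbf v|_\infty\le\kappa\max_{\lambda\in\mathcal S}|\boldsymbol\gamma_\lambda^\top\mathbf v|\qquad\text{for all }\mathbf v\in\mathbb R^n\text{ and }\mathcal S\subseteq\Lambda\text{ with }|\mathcal S|\ge n.\tag{2.3}
$$

Let $\Gamma=\max_\lambda\|\boldsymbol\gamma_\lambda\|_1$ and $\eta=\varepsilon/(4\kappa\Gamma)$. By uniform continuity, choose $\delta>0$ so that $|\mathbf X-\mathbf X'|_\infty\le\kappa\delta$ implies $|F(\mathbf X)-F(\mathbf X')|_\infty<\eta$ on $\mathcal K$. Apply Lemma 2.4 with $\Omega=\Lambda\times[m]$ and $\mathbf v_{\lambda,l}=\boldsymbol\gamma_\lambda$.

*First layer.* The attention scores are constants. In head $i$, for query $k\in[m]$, give key $j\in[n]$ the score $(j-1)\log t_{(k,i)}$. All other scores are $0$. The value matrix copies the operand block into receive block $i$.

Column $k$ then receives a known positive multiple of $\mathbf X\boldsymbol\gamma_\lambda$, where $\lambda=(k,i)$. For every $l\in[m]$, its column map writes $\psi_{\lambda,l}(\mathbf X\boldsymbol\gamma_\lambda)$ as the message to $l$ through head $i$.

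*Second layer.* With the attention module of Lemma 2.3, column $l$ obtains

$$V_l(\mathbf X)=\big(\psi_{\lambda,l}(\mathbf X\boldsymbol\gamma_\lambda)\big)_{\lambda\in\Lambda}.$$

Let $\mathcal E_l$ be the set of $\mathbf X\in\mathcal K$ for which $\mathbf X\boldsymbol\gamma_\lambda\notin\mathcal C_{\lambda,l}$ holds for at most $r$ indices $\lambda$. It is a finite union of intersections of closed subsets of $\mathcal K$, so it is compact. Each $l$ with $\mathbf X\notin\mathcal E_l$ accounts for at least $r+1$ of the at most $dn$ exceptional pairs in Lemma 2.4(b). Therefore

$$
\#\{l\in[m]:\mathbf X\notin\mathcal E_l\}\le s\qquad\text{for every }\mathbf X\in\mathcal K.\tag{2.4}
$$

Suppose that $\mathbf X,\mathbf X'\in\mathcal E_l$ and $V_l(\mathbf X)=V_l(\mathbf X')$. For at least $hm-2r\ge n$ indices $\lambda$, both $\mathbf X\boldsymbol\gamma_\lambda$ and $\mathbf X'\boldsymbol\gamma_\lambda$ lie in $\mathcal C_{\lambda,l}$. For these indices, Lemma 2.4(a) gives $|(\mathbf X-\mathbf X')\boldsymbol\gamma_\lambda|_\infty<\delta$. Applying (2.3) to each row gives $|\mathbf X-\mathbf X'|_\infty\le\kappa\delta$, and so $|F(\mathbf X)-F(\mathbf X')|_\infty<\eta$.

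By Lemma 2.5, there is a continuous $g_l$ such that $F_l=g_l\circ V_l$ satisfies

$$|F_l(\mathbf X)-F(\mathbf X)|_\infty<\eta\qquad\text{for }\mathbf X\in\mathcal E_l.\tag{2.5}$$

The map $F_l$ is continuous on all of $\mathcal K$. Column $l$ writes $\boldsymbol\gamma_{(l,i)}^\top F_l(\mathbf X)\mathbf e_j$ as the message to $j\in[n]$ through head $i$.

*Third layer.* By Lemma 2.3 again, column $j\in[n]$ obtains

$$U_j(\mathbf X)=\big(\boldsymbol\gamma_{(l,i)}^\top F_l(\mathbf X)\mathbf e_j\big)_{(l,i)\in\Lambda}.$$

Suppose that $U_j(\mathbf X)=U_j(\mathbf X')$ for some $\mathbf X,\mathbf X'\in\mathcal K$. By (2.4), at least $m-2s$ of the sets $\mathcal E_l$ contain both matrices. By (2.5), at least $h(m-2s)\ge n$ indices $\lambda$ then satisfy

$$\big|\boldsymbol\gamma_\lambda^\top(F(\mathbf X)-F(\mathbf X'))\mathbf e_j\big|<2\Gamma\eta .$$

Now (2.3) gives $|(F(\mathbf X)-F(\mathbf X'))\mathbf e_j|_\infty<\varepsilon/2$. Lemma 2.5, applied on all of $\mathcal K$, yields a continuous function of $U_j(\mathbf X)$ that is within $\varepsilon/2$ of $F(\mathbf X)\mathbf e_j$. Column $j$ writes this vector in the first $n$ rows of the send block. The output is within $\varepsilon/2$ of $\mathbf T(\mathbf X)$.

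*ReLU networks.* By [11], each of the three column maps is a locally uniform limit of maps $\mathbf u\mapsto\mathbf u+\mathrm{FFN}(\mathbf u)$. Attention is continuous, and composition preserves locally uniform convergence of continuous maps. Sufficiently accurate FFNs therefore change the output by less than $\varepsilon/2$ on $\mathcal K$. The attention weights were chosen using only $d,n,m,h$. ∎

### 2.2. Two Layers Do Not Suffice

We divide the columns into a bounded number of groups. For each group we find a perturbation of $\mathbf A$ that the group cannot detect after the first layer. On a grid formed by these perturbations, the second layer receives only $o(n^2)$ distinct numbers. The values of $f$ on the same grid determine $\Omega(n^2)$ parameters of $\mathbf A$.

*Proof of Theorem 2.1(ii).* Let the prompt have $R\le n^{1+c}$ rows. Write its columns as $\mathbf p_k=\mathbf p_k^0+\mathbf L\mathbf a_k$. Here $\mathbf p_k^0$ is constant, $\mathbf L$ is the inclusion of the operand rows, $\mathbf a_k$ is column $k$ of $\mathbf A$ for $k\in[n]$, and $\mathbf a_k=\mathbf 0$ otherwise. Let $\mathbf M_i$ and $\mathbf M_i'$ be the score matrices of the first and second layers. Put

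$$N=8hC,\qquad G=N^2,\qquad \nu=\lfloor n/(2N)\rfloor,$$

so that $c=1/(2G)$. Throughout, $n$ is large and implied constants depend only on $h$ and $C$.

*Step 1: grouping the columns.* Choose disjoint sets $\mathcal J_0,\dots,\mathcal J_N\subseteq[n-1]$, each of size $\nu$. Partition all prompt columns into classes $\mathcal S_1,\dots,\mathcal S_N$ as follows. Put $\mathcal J_0\cup\mathcal J_N$ in $\mathcal S_1$, put $\mathcal J_{b-1}$ in $\mathcal S_b$ for $2\le b\le N$, and distribute the remaining columns evenly. Then

$$\mathcal S_b\cap\mathcal J_b=\emptyset,\qquad|\mathcal S_b|\le \frac{Cn}{N}+1+2\nu\le \frac n{4h}+1 .$$

Let $b^+$ be the index of the class that contains $\mathcal J_b$. Split each class evenly into $N$ groups. This gives groups $\mathcal G_1,\dots,\mathcal G_G$, each of size at most $n/(4hN)+2$. Let $b(g)$ be the index of the class from which $\mathcal G_g$ was taken.

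*Step 2: keeping selected scores constant.* Choose unit vectors $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ successively so that, for every head $i$,

$$
\begin{aligned}
(\mathbf L\mathbf y_b)^\top\mathbf M_i\mathbf p_k^0&=0&&\text{for }k\in\mathcal S_b\cup\{n\},\\
(\mathbf p_j^0)^\top\mathbf M_i\mathbf L\mathbf y_b&=0&&\text{for }j\in\mathcal J_{b^+},\\
(\mathbf L\mathbf y_b)^\top\mathbf M_i\mathbf L\mathbf y_{b'}&=0&&\text{for all }b\ne b'.
\end{aligned}\tag{2.6}
$$

This is possible because each new vector is subject to at most $h(|\mathcal S_b|+1)+h\nu+2hN\le 5n/16+O(1)$ homogeneous linear equations.

Let $\mathcal Y$ be the space of all $\mathbf y\in\mathbb R^n$ such that, for every $i$,

$$
(\mathbf p_j^0)^\top\mathbf M_i\mathbf L\mathbf y=0\quad\text{for }j\in\mathcal J_1,\qquad(\mathbf L\mathbf y_1)^\top\mathbf M_i\mathbf L\mathbf y=0.\tag{2.7}
$$

Its dimension is at least $n-h\nu-h\ge n/2$.

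Call $\mathbf A$ *admissible* if $\mathbf a_j\in\mathcal Y$ for $j\in\mathcal J_0$, if $\mathbf a_j\in\operatorname{span}(\mathbf y_b)$ for $j\in\mathcal J_b$ with $b\ge1$, and if all other columns vanish. For admissible $\mathbf A$ and $b\ge1$, we claim that

$$
\mathbf p_j^\top\mathbf M_i\mathbf p_k=(\mathbf p_j^0)^\top\mathbf M_i\mathbf p_k^0\qquad\text{for }j\in\mathcal J_b,\ k\in\mathcal S_b\cup\{n\}.\tag{2.8}
$$

Expand the left side into four terms. The term $(\mathbf L\mathbf a_j)^\top\mathbf M_i\mathbf p_k^0$ vanishes by the first line of (2.6). If $\mathbf a_k\ne\mathbf 0$, then $k\in\mathcal J_{b'}$ for some $b'\ne b$ with $(b')^+=b$. The two terms containing $\mathbf a_k$ then vanish, by the last two lines of (2.6) if $b'\ge1$, and by (2.7) if $b'=0$. This proves (2.8).

*Step 3: undetectable perturbations.* Choose orthonormal vectors $\mathbf z_1,\dots,\mathbf z_G\in\mathbb R^n$ successively, with $\mathbf z_g$ supported on $\mathcal J_{b(g)}$, so that

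$$
\sum_{j\in\mathcal J_{b(g)}}(\mathbf z_g)_j\exp\big((\mathbf p_j^0)^\top\mathbf M_i\mathbf p_k^0\big)=0\qquad\text{for }i\in[h],\ k\in\mathcal G_g\cup\{n\}.\tag{2.9}
$$

Each choice involves at most $h(|\mathcal G_g|+1)+G\le n/(4N)+O(1)<\nu$ homogeneous equations, so it is possible. Put $\mathbf D_g=\mathbf y_{b(g)}\mathbf z_g^\top$, and let $\mathbf u_k(\mathbf A)$ be column $k$ of the output of the first layer. For admissible $\mathbf A$ and real $\xi$, the matrix $\mathbf A+\xi\mathbf D_g$ is admissible, and

$$
\mathbf u_k(\mathbf A+\xi\mathbf D_g)=\mathbf u_k(\mathbf A)\qquad\text{for }k\in\mathcal G_g\cup\{n\}.\tag{2.10}
$$

Indeed, $k\notin\mathcal J_{b(g)}$, so neither $\mathbf p_k$ nor the terms of (1.2) with $j\notin\mathcal J_{b(g)}$ change. In the remaining terms the exponentials are constant by (2.8). The changes $\xi(\mathbf z_g)_j\mathbf L\mathbf y_{b(g)}$ in the vectors $\mathbf p_j$ then cancel by (2.9).

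*Step 4: a collision.* Let $\mathcal D$ be the space of matrices whose columns indexed by $\mathcal J_0$ lie in $\mathcal Y$ and whose other columns vanish. Then $\dim\mathcal D\ge\nu n/2=\Omega(n^2)$. Put $t=\lceil n^{1/G}\rceil$. For $\boldsymbol\Delta$ in the unit sphere of $\mathcal D$ and $\alpha\in\{0,\dots,t-1\}^G$, define the admissible matrix

$$\mathbf A(\alpha,\boldsymbol\Delta)=\boldsymbol\Delta+\sum_{g=1}^G\big(\alpha_g\,t^{g-1-G}\big)^{1/2}\,\mathbf D_g .$$

The matrices $\boldsymbol\Delta,\mathbf D_1,\dots,\mathbf D_G$ are orthonormal in the Frobenius inner product. Therefore

$$\|\mathbf A(\alpha,\boldsymbol\Delta)\|^2=\tau_\alpha:=1+\sum_{g=1}^G\alpha_gt^{g-1-G}\in[1,2).$$

These $t^G\ge n$ numbers are distinct.

By (2.10), $\mathbf u_n$ depends only on $\boldsymbol\Delta$, and the partial sum

$$\mathbf s_{g,i}(\alpha,\boldsymbol\Delta)=\sum_{k\in\mathcal G_g}\exp(\mathbf u_k^\top\mathbf M_i'\mathbf u_n)\begin{bmatrix}\mathbf u_k\\1\end{bmatrix}$$

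does not depend on $\alpha_g$. Let $\Psi(\boldsymbol\Delta)$ list $\mathbf u_n$ and the vectors $\mathbf s_{g,i}(\alpha,\boldsymbol\Delta)$ for all $g$, all $i$ and all $\alpha$ with $\alpha_g=0$. By (1.2), $\Psi(\boldsymbol\Delta)$ determines column $n$ of the final output at $\mathbf A(\alpha,\boldsymbol\Delta)$ for every $\alpha$.

The map $\Psi$ is continuous, and its number of coordinates is

$$R+Gh\,t^{G-1}(R+1)=O\big(n^{2-1/(2G)}\big)<\dim\mathcal D .$$

The Borsuk–Ulam theorem gives a unit $\boldsymbol\Delta$ with $\Psi(\boldsymbol\Delta)=\Psi(-\boldsymbol\Delta)$. For every $\alpha$, the transformer then has the same output column $n$ at $\mathbf A(\alpha,\boldsymbol\Delta)$ and at $\mathbf A(\alpha,-\boldsymbol\Delta)$. On the other hand,

$$f(\mathbf A(\alpha,\boldsymbol\Delta))-f(\mathbf A(\alpha,-\boldsymbol\Delta))=2\boldsymbol\Delta\boldsymbol\gamma(\tau_\alpha).$$

The $n\times t^G$ Vandermonde matrix $\mathbf H$ with columns $\boldsymbol\gamma(\tau_\alpha)$ has rank $n$. Its $n$th singular value $\sigma>0$ depends only on $n$ and $G$. Since $\|\boldsymbol\Delta\mathbf H\|\ge\sigma$, some $\alpha$ satisfies

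$$|\boldsymbol\Delta\boldsymbol\gamma(\tau_\alpha)|_\infty\ge\varepsilon_n:=\sigma/\sqrt{nt^G}.$$

The error is at least $\varepsilon_n$ at one of the two matrices $\mathbf A(\alpha,\pm\boldsymbol\Delta)$. ∎

### 2.3. The Ten Basic Operations

*Proof of Theorem 2.2.* The pointwise operations and the row shift act continuously on each column, so an FFN executes them, as in [12].

Any linear map of a column is realized exactly by the residual FFN, because $\mathbf u=\mathrm{ReLU}(\mathbf u)-\mathrm{ReLU}(-\mathbf u)$. This takes $O(n)$ hidden units and can move a result over its operand. For the other eight operations it therefore suffices that attention writes the result in the zero block. Below, $\xi\downarrow0$, and all error terms are uniform on $\mathcal K$.

*One head.* For the column shift, take the score matrix $\xi^{-1}\boldsymbol\Pi$, where the permutation matrix $\boldsymbol\Pi$ exchanges the two data columns. Its softmax tends to $\boldsymbol\Pi$, and we take the operands as values.

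For the other operations, write $\mathbf K=\mathbf W_K\mathbf P$, $\mathbf Q=\mathbf W_Q\mathbf P$ and $\mathbf Z=\mathbf K^\top\mathbf Q$. In each of our choices, row $0$ of $\mathbf Z$ is zero. Taylor expansion gives

$$(n+1)\,\mathrm{softmax}(\xi\mathbf Z)=\mathbf 1\mathbf 1^\top+\xi\Big(\mathbf Z-\frac{\mathbf 1\mathbf 1^\top\mathbf Z}{n+1}\Big)+O(\xi^2).$$

The constant matrix $\mathbf V=[-\mathbf 1\ \ \mathbf I_n]$ satisfies $\mathbf V\mathbf 1=\mathbf 0$. A head with scores $\xi\mathbf Z$ and values $(n+1)\xi^{-1}\mathbf V$ therefore outputs $\mathbf V\mathbf Z+O(\xi)$, and $\mathbf V\mathbf Z$ consists of rows $1,\dots,n$ of $\mathbf Z$. The choices

$$(\mathbf K,\mathbf Q)=(\widehat{\mathbf a^\top},\mathbf e_n^\top),\quad(\widehat{\mathbf a^\top},\widehat{\mathbf b^\top}),\quad(\widehat{\mathbf A},\widehat{\mathbf I_n}),\quad(\widehat{\mathbf A},\widehat{\mathbf B})$$

give the vector transpose, $\mathbf a\mathbf b^\top$, $\mathbf A^\top$ and $\mathbf A^\top\mathbf B$, respectively.

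*Two heads.* We use the linearization of [5, 6, 12]. Add $2\log(1/\xi)$ to row $0$ of $\xi\mathbf Z$. For $j\ge1$, entry $(j,k)$ of the softmax becomes $\xi^2(1+\xi Z_{j,k}+O(\xi^2))$. Subtract a second head of the same form with $\mathbf Z=\mathbf 0$, and give both heads the values $\xi^{-3}\mathbf V$. If column $0$ of $\mathbf V$ vanishes, the difference is $\mathbf V\mathbf Z+O(\xi)$. The choices

$$(\mathbf V,\mathbf K,\mathbf Q)=(\widehat{\mathbf a^\top},\widehat{\mathbf b^\top},\mathbf e_n^\top),\quad(\widehat{\mathbf A},\widehat{\mathbf I_n},\widehat{\mathbf B}),\quad(\widehat{\mathbf A},\widehat{\mathbf b^\top},\mathbf e_n^\top)$$

give $\mathbf a^\top\mathbf b$, $\mathbf A\mathbf B$ and $\mathbf A\mathbf b$.

*Optimality.* In case 2, some result column depends on another input column, so at least one head is needed.

For case 3, consider a layer with one head and score matrix $\mathbf M$, at a fixed input $\mathbf X$. Let $\mathbf q$ be the operand part of $\mathbf M\mathbf p_n$, and let $\pi_j>0$ be the attention weights for query $n$. Put

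$$\mathbf z=\frac{\pi_2\mathbf e_1-\pi_1\mathbf e_2}{\pi_1+\pi_2},\qquad \mathbf w=\mathbf e_1-\mathbf e_2 .$$

Then $z_n=0$, $\sum_j\pi_jz_j=0$, $\mathbf z^\top\mathbf w=1$ and $\|\mathbf z\|^2\ge1/2$. If $\mathbf y\perp\mathbf q$, adding $\pm\mathbf y\mathbf z^\top$ to $\mathbf X$ changes neither $\mathbf p_n$ nor the sum (1.2) for $k=n$. Output column $n$ is therefore unchanged.

For $\mathbf A\mathbf b$ and $\mathbf A\mathbf B$, start from $\mathbf A=\mathbf 0$ and $\mathbf b=\mathbf w$ or $\mathbf B=\mathbf w\mathbf e_n^\top$. Choose $\mathbf y\perp\mathbf q$ supported on the rows of $\mathbf A$, with $|\mathbf y|_\infty=1$. Some entry of the correct result in column $n$ changes by $1$ in absolute value.

For $\mathbf a^\top\mathbf b$, start from $\mathbf a=\mathbf b=\mathbf w$. Choose $\mathbf y\perp\mathbf q$ in $\mathbb R^2$ with $|\mathbf y|_\infty=1$, and let $\mu=\min(|y_1|,|y_2|)$. The inner product changes by $\pm(y_1+y_2)+y_1y_2\|\mathbf z\|^2$. For one of the two signs, the absolute change is at least $(1-\mu)+\mu/2\ge1/2$.

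All these inputs have entries in $[-2,2]$. In each case, one head has error at least $1/4$. ∎

## 3. Expressing the Conjugate Gradient Algorithm

Let $\mathbf A$ be symmetric positive definite, $\mathbf x_*=\mathbf A^{-1}\mathbf b$ and $\mathbf r_0=\mathbf b-\mathbf A\mathbf x_0$. The $k$th conjugate gradient iterate $\mathbf x_k$ is the minimizer of the energy norm $\|\mathbf x-\mathbf x_*\|_{\mathbf A}$ over

$$\mathbf x_0+\operatorname{span}\{\mathbf r_0,\mathbf A\mathbf r_0,\dots,\mathbf A^{k-1}\mathbf r_0\};$$

see [19, Lecture 38]. This also defines $\mathbf x_k=\mathbf x_*$ after early termination, and $\mathbf x_n=\mathbf x_*$ always holds.

The construction in [12, Theorem 3.1] uses a four-head layer followed by $n$ passes through a two-head layer. The next result has depth independent of $n$, of the condition number and of the accuracy.

**Theorem 3.1.** *On any compact set of triples $(\mathbf A,\mathbf b,\mathbf x_0)$ with $\mathbf A$ symmetric positive definite, a three-layer, one-head transformer with a $(10n+3)\times(3n+1)$ prompt executes*

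$$(\mathbf A,\mathbf b,\mathbf x_0)\mapsto[\mathbf x_1\ \cdots\ \mathbf x_n].$$

The usual recurrence divides by quantities that vanish at termination, so we first check continuity.

**Lemma 3.2.** *Each $\mathbf x_k$ is a continuous function of $(\mathbf A,\mathbf b,\mathbf x_0)$.*

*Proof.* Let $\mathbf U=[\mathbf r_0\ \cdots\ \mathbf A^{k-1}\mathbf r_0]$. If $\mathbf U$ has rank $k$, the formula $\mathbf x_k=\mathbf x_0+\mathbf U(\mathbf U^\top\mathbf A\mathbf U)^{-1}\mathbf U^\top\mathbf r_0$ holds in a neighbourhood and proves continuity.

Otherwise the range of $\mathbf U$ is invariant under $\mathbf A$, so it contains $\mathbf A^{-1}\mathbf r_0$. Thus $\mathbf x_k=\mathbf x_*=\mathbf x_0+p(\mathbf A)\mathbf r_0$ for a polynomial $p$ of degree less than $k$. For primed data tending to the given triple, minimality gives

$$\|\mathbf x_k'-\mathbf x_*'\|_{\mathbf A'}\le\|\mathbf x_0'+p(\mathbf A')\mathbf r_0'-\mathbf x_*'\|_{\mathbf A'}\longrightarrow0 .$$

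The least eigenvalue of $\mathbf A'$ stays bounded away from zero, and $\mathbf x_*'\to\mathbf x_*$. Hence $\mathbf x_k'\to\mathbf x_k$. ∎

*Proof of Theorem 3.1.* Stack $\mathbf A$, $\mathbf b^\top$ and $\mathbf x_0^\top$, so that $d=n+2$. By Lemma 3.2, Theorem 2.1(i) applies with $h=1$ and $m=3n$. ∎

## 4. Concluding Remarks

At input size $O(n^2)$ and with a bounded number of heads, one layer executes the ten basic operations of [12], three layers execute every continuous operation, and two layers do not.

These results concern expressive power. The three-layer construction stores grid labels in real numbers, and we have not bounded its FFN widths or the precision it needs. It does not give a fast solver, and we make no claim about training. The lower bound holds regardless of these resources.

Two questions remain open. We do not know whether matrix inversion itself requires three layers. We also do not know how many rows two layers need for all continuous operations, beyond the lower bound $n^{1+c}$ of Theorem 2.1(ii).
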